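# Ballistic Long-Range Propagation in Nonlinear Port-Hamiltonian Deep Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Port-Hamiltonian Deep Graph Networks were designed to carry information between distant nodes, yet their theory gives no lower bound on the sensitivity of one node to another. We prove such bounds for the fully nonlinear model, with pre-activations drawn from its Gibbs distribution. The main result compares the mean Jacobian, averaged over depth, with that of an explicit linear network. The relative error is independent of the graph, width, weights and depth. For tanh with uniformly distributed initial activations it is $\pi/3-1<5\%$.

For generic conservative weights on lines, lattices and regular trees, it follows that sensitivity crosses distances proportional to depth, without decay of its $\ell^2$ norm over shells, precisely when $\det(W+\alpha V)$ vanishes in the spectral band. Gaussian weights of width $d$ do this with probability $1-O(d^{-1/2})$. Under one constraint on the weights, every pair of nodes in every connected graph has sensitivity at least one once depth exceeds a constant times their commute time. The lower bounds extend to momentum damping of any strength balanced by thermal forcing, and to conservative networks with polynomially many discrete layers.

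## 1 Introduction

Differential equations have become a standard source of architectures for deep learning (Haber & Ruthotto, 2017). On graphs, their main promise is a remedy for over-squashing, the loss of influence between distant nodes under message passing (Alon & Yahav, 2021; Di Giovanni et al., 2023). Heilig et al. (2025) introduced the *port-Hamiltonian Deep Graph Network* (PH-DGN) on the premise that conservation of energy keeps this influence alive. Their experiments support the premise, often even after damping and forcing are added.

A proof would need a lower bound on $\partial x_v(t)/\partial x_u(0)$ for distant $u,v$. Their cross-node estimate is an upper bound. Their lower bound $\|\partial x_u(t)/\partial x_u(0)\|\ge1$ concerns a single node, and it does not hold as stated. In the notation below, take one edge, $d=2$, $W=I$, $V=I/2$, $\sigma=\tanh$ and $b=x(0)=0$. The diagonal block is $\frac12(e^{9tJ/4}+e^{tJ/4})$, which vanishes at $t=\pi/2$.

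In this paper we prove the missing cross-node bound. The difficulty is that every node receives an input of order one. The dynamics may be chaotic, and the usual estimates for a linearization deteriorate exponentially with depth. We use a special property of the PH-DGN energy instead: a product distribution of the pre-activations is exactly invariant, on every graph and for all weights.

The contributions are the following. (i) We compare the nonlinear network with a linear one, with an optimal constant that is uniform in graph, weights and depth. (ii) We identify a condition on the weights, called resonance, under which sensitivity is governed by the Green function of the graph. It is typical at initialization and compatible with damping. (iii) We obtain matching bounds on lines, lattices and trees, and a commute-time guarantee on all connected graphs. (iv) We transfer the lower bounds to the Symplectic Euler network.

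## 2 Sensitivity of the Nonlinear PH-DGN

Consider a finite undirected graph with $n$ nodes. Node $u$ has state $x_u=(p_u,q_u)\in\mathbb R^d$, with $d$ even, and $x\in\mathbb R^{nd}$ stacks the states. Aggregation uses a symmetric matrix $A$ with nonnegative entries, supported on the edges and the diagonal, with $\|A\|\le\Delta$. This includes sum and GCN aggregation. We use Euclidean and spectral norms. For weights $W,V\in\mathbb R^{d\times d}$ and bias $b$, the pre-activations and energy are
$$z=Kx+b,\qquad K=I\otimes W+A\otimes V,\qquad H=\sum_{i=1}^{nd}\tilde\sigma(z_i),\qquad \tilde\sigma'=\sigma .$$
The activation $\sigma\not\equiv0$ is $C^1$, odd, nondecreasing, and concave on $[0,\infty)$. The main example is tanh.

Let $J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}$, let $D\succeq0$ be a constant damping matrix, and put $\Lambda=D-J$, which is invertible. These $d\times d$ matrices act node by node. For a fixed $\beta>0$ we study
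$$dx=-\Lambda K^\top\sigma(Kx+b)\,dt+\sqrt{2D/\beta}\;dw, \tag{1}$$
where $w$ is a standard Brownian motion. For $D=0$ this is exactly the deterministic conservative PH-DGN. For $D\neq0$ the external force is the thermal force that balances the damping. Depth means integration time.

**Inputs.** Throughout, the initial pre-activations have the law
$$z(0)\sim\mu,\qquad \mu(dz)\propto\prod_i e^{-\beta\tilde\sigma(z_i)}\,dz_i . \tag{2}$$
If $K$ is invertible, this says that $x(0)$ has the Gibbs density proportional to $e^{-\beta H}$, which maximizes entropy at a given mean energy. For any $K$, it also describes $x(0)=0$ with independent node features supplied through the bias. The Jacobian depends on $(x(0),b)$ only through $z(0)$, so both settings are covered. For tanh and $\beta=2$, the initial activations are independent and uniform on $(-1,1)$.

Define the mean Jacobian and the sensitivity by
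$$M(t)=\mathbb E\,\frac{\partial x(t)}{\partial x(0)},\qquad S_{vu}(T)=\frac1T\int_0^T\|M_{vu}(t)\|\,dt .$$
By Jensen's inequality, lower bounds on $S_{vu}$ also hold for the average norm of the Jacobian. They say more, because large derivatives with random signs cancel in $M$.

**The nonlinear network responds like a linear one.** Under (2), set
$$\tau^2=\mathbb E z_1^2,\qquad s^2=\mathbb E\sigma(z_1)^2,\qquad \kappa=s/\tau,\qquad \eta=\beta s\tau-1 .$$
Define
$$R_T=\frac1T\int_0^\infty e^{-t/T}M(t)\Lambda\,dt,\qquad G_T=(\Lambda^{-1}+\kappa TK^\top K)^{-1}.$$
The matrix $G_T$ is the value of $R_T$ for the linear network with activation $z\mapsto\kappa z$. Its quadratic form is nonnegative.

**Theorem 2.1.** *For every graph, all $W,V,D$, every $T>0$ and all $\xi,\xi'\in\mathbb R^{nd}$,*
$$\big|\xi^\top(R_T-G_T)\xi'\big|\le\eta\,\sqrt{(\xi^\top G_T\xi)(\xi'^\top G_T\xi')}. \tag{3}$$
*The constant $\eta$ is optimal and satisfies $0\le\eta\le\sqrt2-1$. For tanh and $\beta=2$, we have $\kappa=2/\pi$ and $\eta=\pi/3-1$.*

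The proof is in Appendix B.1. No smallness of inputs or weights is assumed, and the width is finite.

**Resonant weights give long-range propagation.** Call $\alpha_0\in\mathbb R$ a *resonance* if it is a simple zero of $\det(W+\alpha V)$ and the null vector $r$ of $W+\alpha_0V$ satisfies $DJr=0$. When $D=0$, every simple real zero is a resonance. Put
$$\zeta=\alpha_0+\frac iT,\qquad P=P^{\alpha_0}=\operatorname{Im}(A-\zeta)^{-1}=T\big(I+T^2(A-\alpha_0)^2\big)^{-1}.$$
From now on $T\ge1$. The letters $c,C$ denote positive constants that depend only on $W,V,D,\sigma,\beta,\Delta$. In particular, they do not depend on $n$, on the nodes, or on $T$.

**Theorem 2.2.** *If $\alpha_0$ is a resonance, then on every graph there is a real $n\times n$ matrix $X$ with $|X_{vu}|\le S_{vu}(T)$ such that, for all $f,g\in\mathbb R^n$,*
$$f^\top Xf\ge c\,f^\top Pf-\frac CT|f|^2,\qquad |f^\top Xg|\le C\sqrt{(f^\top Pf)(g^\top Pg)} .$$

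The matrix $X$ is one scalar channel of the depth-averaged Jacobian. To extract its distant entries, fix $v$. Let $\mathcal B_j$ be the ball of radius $j$ around $v$, and let the *shell* $\partial_j$ consist of the nodes at distance $j$ or $j+1$.

**Corollary 2.3.** *Let $\alpha_0$ be a resonance and $j\ge1$. If $h\in\mathbb C^n$ satisfies $(A-\zeta)h=e_v$ on $\mathcal B_j$, then*
$$|1_{\partial_j}h|\,\Big(\sum_{u\in\partial_j}S_{vu}(T)^2\Big)^{1/2}\ge c\,P_{vv}-\frac CT\big(1+|1_{\mathcal B_j}h|^2\big).$$

Both statements are proved in Appendix B.2. For the Green function $h=(A-\zeta)^{-1}e_v$ we have $P_{vv}=|h|^2/T$. So nonlinear sensitivity leaves a ball whenever the Green function has large mass and little of it lies in the ball.

**Resonances are typical and survive damping.** Heilig et al. use block-diagonal weights $W=\operatorname{diag}(W_p,W_q)$, $V=\operatorname{diag}(V_p,V_q)$, and damp only the momenta, so $D=\operatorname{diag}(D_p,0)$. A simple zero coming from the momentum block has $r=(r_p,0)$. Hence $DJr=0$, however large $D_p$ is.

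**Theorem 2.4.** *Let $W,V$ be full or block-diagonal, with i.i.d. centered Gaussian free entries. Let $\mathcal I$ be an open interval, and let $\ell$ be the length of $\arctan\mathcal I$. For $D=0$, the interval $\mathcal I$ contains a resonance with probability at least*
$$1-\ell^{-1}\sqrt{2\pi/d}.$$
*For block-diagonal weights and any $D=\operatorname{diag}(D_p,0)$, the same holds with $d/2$ in place of $d$.*

The proof is in Appendix B.3. Appendix A treats upper bounds and discrete layers.

## 3 Propagation on Graphs

We first determine the order of sensitivity on graphs that are locally homogeneous. We then give a guarantee that needs only connectedness.

### 3.1 Lines, Lattices and Trees

**Setup.** We use sum aggregation. The reference graph $\mathbb X$ is one of the following, with $k\ge1$.

| $\mathbb X$ | Band | Thresholds |
|---|---|---|
| $(k+1)$-regular tree | $(-2\sqrt k,\,2\sqrt k)$ | $\pm2\sqrt k$ |
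| lattice $\mathbb Z^k$ | $(-2k,\,2k)$ | $-2k,\,-2k+4,\,\dots,\,2k$ |

For $k=1$ both are the line. Call the weights *generic* if $\det(W+\alpha V)$ has no multiple real zero and no zero at a threshold. Almost all weights, full or block-diagonal, are generic.

The network runs on any finite graph of maximum degree at most $\Delta$ whose ball of radius $T+1$ around $v$ is isomorphic, as a rooted graph, to that of $\mathbb X$. The rest of the graph is arbitrary. Examples include rings, grids, regular graphs of large girth, and long paths joining two clusters.

**Results.**

**Theorem 3.1.** *In this setting, let the weights be generic.*

*(a) Suppose the band contains a resonance. On the line and on trees,*
$$\sum_{u\in\partial_j}S_{vu}(T)^2\ge c\qquad\text{for every }1\le j\le cT. \tag{4}$$
*On $\mathbb Z^k$, for every integer $1\le j_0\le cT$, the inequality holds for at least half of the radii $j_0\le j<2j_0$.*

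*(b) In all cases, $\sum_uS_{vu}(T)^2\le CT$.*

*(c) If $\det(W+\alpha V)$ has no zero in the band, then $\sum_uS_{vu}(T)^2\le C$.*

The proof is in Appendix B.4. For conservative networks, (a) and (c) are exhaustive. Either a number of shells proportional to $T$ each carry sensitivity of order one, or only boundedly many can. By Theorem 2.4, the first case has probability $1-O(d^{-1/2})$. On the line at width $64$, the width used for graph transfer by Heilig et al., it has probability above $0.85$.

On the line a shell has four nodes. Thus (4) gives individual Jacobian blocks bounded below by a constant, at arbitrarily large distance and with fixed weights. Depth linear in the distance suffices, and Theorem A.1 shows that it is necessary.

Part (b) shows what conservation cannot do. On a tree, for most radii $j\le cT$ comparable to $T$, the root mean square of $S_{vu}$ over the shell has order $k^{-j/2}$. Over-squashing caused by volume growth therefore persists in the mean Jacobian, at exactly the square-root rate.

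### 3.2 Arbitrary Connected Graphs

**Setup.** We use GCN aggregation. Add a loop at each node and put $A_{uv}=(\deg u\,\deg v)^{-1/2}$ on edges and loops. Let $\operatorname{vol}=\sum_u\deg u$, and let $\operatorname{Res}(u,v)$ be the effective resistance. The commute time of the random walk is $\operatorname{Com}(u,v)=\operatorname{vol}\cdot\operatorname{Res}(u,v)$.

We require that $1$ be a resonance. For $D=0$ this is the single equation $\det(W+V)=0$, with the zero simple. Here $K$ is singular, so the input law (2) is supplied through the bias.

**Results.**

**Theorem 3.2.** *If $1$ is a resonance, then on every connected graph and for all $u\ne v$,*
$$S_{vu}(T)\ge\frac{\sqrt{\deg u\,\deg v}}{\operatorname{vol}}\,\big(cT-C\operatorname{Com}(u,v)\big).$$
*In particular, $S_{vu}(T)\ge1$ whenever $T\ge C'\operatorname{Com}(u,v)$, with $C'$ independent of the graph.*

The proof is in Appendix B.5. One fixed set of weights works for all pairs in all connected graphs, including pairs separated by a bottleneck.

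## 4 Related Works

**Networks based on differential equations.** Galimberti et al. (2023) use symplecticity to bound the full Jacobian of a Hamiltonian network from below. That bound does not say which pairs of nodes carry the sensitivity. Oscillatory and antisymmetric graph networks (Rusch et al., 2022; Gravina et al., 2023) pursue the same goal as PH-DGN through gradient estimates and the spectrum of the instantaneous Jacobian. Analysis at a stationary law of the pre-activations is familiar from mean-field signal propagation (Poole et al., 2016), which uses infinite width and independent layers. Here the weights are fixed and shared, and stationarity is exact.

**Long-range propagation.** Di Giovanni et al. (2023) and Black et al. (2023) identify commute time and effective resistance as obstructions to message passing. The former handle the nonlinearity by assuming that all computational paths are active with equal probability. Theorem 3.2 is a positive counterpart that uses the actual nonlinear flow.

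Distance-independent lower bounds are known for linear dynamics with a global spectral or mixing term (Geisler et al., 2024; Shi et al., 2026). Nagar et al. (2026) prove transport results for linear Schrödinger filters. Bianchi (2026) shows that nonnegative averaging has range of order $\sqrt T$ on diffusive graphs. We know of no earlier non-decaying cross-node lower bound for a local nonlinear network with typical weights and inputs of order one.

**Statistical mechanics and spectral theory.** Several ingredients are classical. Product invariant measures for skew-coupled systems go back to Kerner (1957). Lemma B.2 is a fluctuation–response relation (Kubo, 1966). Separating observables into a linear part and a remainder follows Mori (1965), and the variance-matching slope $\kappa$ is standard in statistical linearization. Test functions for resolvents are a common tool for transport bounds (Landim et al., 2004).

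That conserved quantities force ballistic transport is the principle behind Mazur (1969). Doyon (2022) develops it rigorously at the Euler scale for homogeneous systems. Our lattice estimate is a discrete bound of Agmon–Hörmander (1976) type, and Edelman et al. (1994) computed the expected number of real zeros of a Gaussian matrix pencil. The new elements are the uniform inequality (3), the resonance criterion, and their consequences for graph networks.

## 5 Conclusions

The mean response of a nonlinear PH-DGN stays within a fixed relative error of a linear response at every depth. This establishes the long-range propagation for which the architecture was proposed. It also shows that conservation alone is insufficient. The deciding property is a real zero of $\det(W+\alpha V)$ in the spectrum, and zeros in the momentum block remain effective under damping.

The results assume the input law (2), and the lower bounds are averages over depth. They do not cover arbitrary data distributions, learned forces, or a fixed step size at unbounded depth. Whether training places resonances where a task needs them is open.

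## A Additional Details of the Framework

### A.1 Sensitivity Upper Bounds

**Theorem A.1.** *For every input and noise path,*
$$\|\partial x_v(t)/\partial x_u(0)\|\le e^{Ct-\operatorname{dist}(u,v)}.$$
*If all real zeros $\alpha_i$ of $\det(W+\alpha V)$ are simple, then for $0\le t\le T$,*
$$\sum_u\|M_{vu}(t)\|^2\le C+CT\sum_iP^{\alpha_i}_{vv}.$$

The first statement is the usual light-cone estimate. The proof is in Appendix B.6.

### A.2 Discretization

Let $D=0$ and let the weights be block-diagonal, so that $K=\operatorname{diag}(K_p,K_q)$ after reordering coordinates. A Symplectic Euler layer of step size $\epsilon$ is
$$p'=p-\epsilon K_q^\top\sigma(K_qq+b_q),\qquad q'=q+\epsilon K_p^\top\sigma(K_pp'+b_p).$$
Let $M^{(\ell)}$ be the mean Jacobian after $\ell$ layers. With $\theta=T/(T+\epsilon)$, put
$$\bar M=(1-\theta)\sum_{\ell\ge0}\theta^\ell M^{(\ell)}.$$
The mean number of layers in this average is $T/\epsilon$.

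**Theorem A.2.** *Suppose $\sigma$ is bounded and $nT\epsilon\le c$. Then (3) holds with $\bar M\Lambda$ in place of $R_T$ and $\eta+CnT\epsilon$ in place of $\eta$. Theorem 2.2, Corollary 2.3, Theorem 3.1(a) and Theorem 3.2 hold with $\|\bar M_{vu}\|$ in place of $S_{vu}(T)$.*

The proof is in Appendix B.7. A mean depth of $O(nT^2)$ layers therefore suffices.

## B Proofs of the Theoretical Statements

### B.1 Proof of Theorem 2.1

Put $B=K\Lambda K^\top$ and $Q=I+\kappa TB$. The symmetric part of $B$ is $KDK^\top\succeq0$. Hence $\|Q^{-1}\|\le1$, and $Q^{-1}$ has a nonnegative quadratic form. The Woodbury identity gives
$$G_T=\Lambda-\kappa T\Lambda K^\top Q^{-1}K\Lambda,\qquad KG_T=Q^{-1}K\Lambda,\qquad KG_TK^\top=Q^{-1}B=\frac{I-Q^{-1}}{\kappa T}. \tag{5}$$

The pre-activations solve the closed equation
$$dz=-B\sigma(z)\,dt+K\sqrt{2D/\beta}\;dw. \tag{6}$$
Its drift is globally Lipschitz, since $0\le\sigma'\le\sigma'(0)$. The measure $\mu$ has exponentially decaying tails. For every Lipschitz $C^1$ function $F$, integration by parts gives
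$$\mathbb E_\mu\,\partial_iF=\beta\,\mathbb E_\mu[F\,\sigma(z_i)]. \tag{7}$$

For $a\in\mathbb R^{nd}$, define three elements of $L^2(\mu)$:
$$Z_a=a\cdot z,\qquad \Sigma_a=a\cdot\sigma(z),\qquad \Xi_a=Z_a-\Sigma_a/\kappa .$$
The coordinates are independent, and $z_i,\sigma(z_i)$ are centered. Together with (7) and $s=\kappa\tau$, this gives
$$\langle Z_a,\Sigma_{a'}\rangle=\frac{a\cdot a'}\beta,\qquad \langle\Xi_a,\Xi_{a'}\rangle=2\langle\Xi_a,Z_{a'}\rangle=\frac{2\eta}{\kappa\beta}\,a\cdot a'. \tag{8}$$

**Lemma B.1.** *The measure $\mu$ is invariant for (6). The operators $U_tF(z)=\mathbb E[F(z(t))\mid z(0)=z]$ form a strongly continuous contraction semigroup on $L^2(\mu)$. Its generator satisfies*
$$LZ_a=-\Sigma_{B^\top a},\qquad L^*Z_a=-\Sigma_{Ba}.$$

*Proof.* Let $\Omega=KJK^\top$, which is skew-symmetric. The flow $\dot z=\Omega\sigma(z)$ conserves $H$ and has divergence $\sum_i\Omega_{ii}\sigma'(z_i)=0$. It therefore preserves $\mu$, and its adjoint is the flow with $-\Omega$.

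The remaining part of (6) is an overdamped Langevin diffusion for $H$ on each translate of the range of $KDK^\top$. It is reversible for $\mu$. Alternating the two evolutions with step tending to zero converges in mean square to (6), because the drifts are Lipschitz and the noise is additive.

Testing against bounded continuous functions shows that $\mu$ is invariant, and that $U_t^*$ is the semigroup of (6) with $B^\top$ in place of $B$. Contractivity follows from Jensen's inequality, and strong continuity from continuity of paths. Taking expectations in (6) gives $U_tZ_a=Z_a-\int_0^tU_{t'}\Sigma_{B^\top a}\,dt'$. This proves the formula for $L$, and the same argument applies to $L^*$. ∎

**Lemma B.2.** *We have*
$$KM(t)=\beta\,\mathbb E\big[z(t)\,\sigma(z(0))^\top\big]K,\qquad \|KM(t)\|\le C,\qquad \|M(t)\|\le1+Ct.$$

*Proof.* For a fixed noise path, $z(t)$ is a $C^1$ function of $z(0)$ with derivative bounded by $e^{Ct}$. Apply (7) to
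$$K\frac{\partial x(t)}{\partial x(0)}=\frac{\partial z(t)}{\partial z(0)}K$$
to get the first identity. Applying (7) to the derivative of the integral form of (1) gives
$$M(t)=I-\beta\Lambda K^\top\int_0^t\mathbb E\big[\sigma(z(t'))\,\sigma(z(0))^\top\big]dt'\;K. \tag{9}$$
By stationarity and Cauchy–Schwarz, the two covariance matrices have norms at most $\tau s$ and $s^2$. ∎

It suffices to prove (3) for invertible $K$. Indeed, replacing $W$ by $W+\varepsilon I$ makes $K$ invertible for all small $\varepsilon\ne0$. The matrix $M(t)$ is continuous in $W$, and the linear bound from (9) lets us pass to the limit in depth averages.

*Proof of (3).* Write $\xi=K^\top a$ and $\xi'=K^\top a'$. Lemmas B.1 and B.2 give
$$\xi^\top M(t)\Lambda\xi'=\beta\langle U_tZ_a,\Sigma_{Ba'}\rangle=-\beta\frac d{dt}\langle U_tZ_a,Z_{a'}\rangle . \tag{10}$$
Thus $\xi^\top R_T\xi'=\beta\langle\bar UZ_a,\Sigma_{Ba'}\rangle$, where $\bar U=(1-TL)^{-1}$. Since $\langle LF,F\rangle\le0$, we have $\|(1+TL)F\|\le\|(1-TL)F\|$. As $2\bar U-1=(1+TL)\bar U$, it follows that
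$$\|\bar U-\tfrac12\|\le\tfrac12 . \tag{11}$$

Split $a=a_0+a_1$ and $a'=a_0'+a_1'$, where
$$a_0=Q^{-\top}a,\quad a_1=\kappa TB^\top a_0,\qquad a_0'=Q^{-1}a',\quad a_1'=\kappa TBa_0'.$$
Lemma B.1 gives two identities:
$$Z_a=(1-TL)Z_{a_0}+\Xi_{a_1},\qquad T\Sigma_{Ba'}=(1-TL^*)Z_{a_1'}-\Xi_{a_1'}. \tag{12}$$
By the first, $\bar UZ_a=Z_{a_0}+\bar U\Xi_{a_1}$. Pair this with $T\Sigma_{Ba'}$ and use the second identity in the last term. With (8), we obtain
$$\begin{aligned}
T\langle\bar UZ_a,\Sigma_{Ba'}\rangle
&=T\langle Z_{a_0},\Sigma_{Ba'}\rangle+\langle\Xi_{a_1},Z_{a_1'}\rangle-\langle\bar U\Xi_{a_1},\Xi_{a_1'}\rangle\\
&=\frac{a_1\cdot a'}{\kappa\beta}+\big\langle(\tfrac12-\bar U)\Xi_{a_1},\Xi_{a_1'}\big\rangle .
\end{aligned} \tag{13}$$
By (5), $\kappa T\,\xi^\top G_T\xi'=a_1\cdot a'=a\cdot a_1'$. Therefore (8), (11) and (13) imply
$$|\xi^\top(R_T-G_T)\xi'|\le\frac{\eta\,|a_1|\,|a_1'|}{\kappa T}.$$
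Finally,
$$\kappa T\,\xi^\top G_T\xi=a_1\cdot a=|a_1|^2+\kappa T\,a_0^\top Ba_0\ge|a_1|^2.$$
In the same way, $\kappa T\,\xi'^\top G_T\xi'\ge|a_1'|^2$. This proves (3). ∎

*The constant.* Cauchy–Schwarz and (7) give $\eta\ge0$. Let $Y=|z_1|$. The function $\sigma(Y)$ is nondecreasing in $Y$, and $\sigma(Y)/Y$ is nonincreasing. Apply Chebyshev's association inequality under the law of $Y$, and then under its size-biased law:
$$\mathbb EY\;\mathbb E\sigma(Y)\le\beta^{-1},\qquad s^2\,\mathbb EY\le\beta^{-1}\,\mathbb E\sigma(Y).$$
Hence $\beta s\,\mathbb EY\le1$. The density of $Y$ is log-concave, so its survival function is log-concave and
$$\Pr(Y>t+t')\le\Pr(Y>t)\Pr(Y>t').$$
Integrating over $t,t'\ge0$ gives $\tau^2\le2(\mathbb EY)^2$. Thus $\beta s\tau\le\sqrt2$.

For optimality, take $D=0$ and $K\Lambda\xi\ne0$. By (5) and (9),
$$\lim_{T\to0}\frac{\xi^\top R_T\xi}{\xi^\top G_T\xi}=\frac{\beta s^2}{\kappa}=1+\eta.$$
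For tanh and $\beta=2$, the density of $z_1$ is $\frac12\operatorname{sech}^2$. Then $\tau^2=\pi^2/12$ and $s^2=1/3$, which give the stated values. ∎

### B.2 Proofs of Theorem 2.2 and Corollary 2.3

We first replace the exponential average by one supported on $[0,T]$.

**Lemma B.3.** *The matrix $R_T'=\frac2T\int_0^T(1-\frac tT)M(t)\Lambda\,dt$ satisfies*
$$\xi^\top R_T'\xi\ge c\,\xi^\top G_T\xi,\qquad |\xi^\top R_T'\xi'|\le C\sqrt{(\xi^\top G_T\xi)(\xi'^\top G_T\xi')}.$$

*Proof.* As before, assume that $K$ is invertible. We use the dilation theorem (Sz.-Nagy & Foias, 1970, Chapter I). It states that for a strongly continuous contraction semigroup there is a self-adjoint operator $\mathcal H$ on a larger complex Hilbert space such that $\langle U_tF,F'\rangle=\langle e^{it\mathcal H}F,F'\rangle$ for $t\ge0$.

Integrating (10) by parts gives
$$\xi^\top R_T\xi'=\frac\beta T\langle\varphi_1(T\mathcal H)Z_a,Z_{a'}\rangle,\qquad \xi^\top R_T'\xi'=\frac\beta T\langle\varphi_2(T\mathcal H)Z_a,Z_{a'}\rangle,$$
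where
$$\varphi_1(\nu)=1-\frac1{1-i\nu},\qquad \varphi_2(\nu)=2\Big(1-\frac{e^{i\nu}-1}{i\nu}\Big).$$
Both functions are bounded on $\mathbb R$ and equal $-i\nu+O(\nu^2)$ near zero. Their real parts are $\nu^2/(1+\nu^2)$ and $2(1-\sin\nu/\nu)$. Consequently,
$$\operatorname{Re}\varphi_2\ge c\operatorname{Re}\varphi_1,\qquad |\varphi_2-\varphi_1|\le C\operatorname{Re}\varphi_1 .$$
The spectral theorem and Cauchy–Schwarz now give
$$\xi^\top R_T'\xi\ge c\,\xi^\top R_T\xi,\qquad |\xi^\top(R_T'-R_T)\xi'|\le C\sqrt{(\xi^\top R_T\xi)(\xi'^\top R_T\xi')}.$$
Apply Theorem 2.1, using $\eta<1/2$. ∎

*Proof of Theorem 2.2.* Write $K(\alpha)=W+\alpha V$ and $K_0=K(\alpha_0)$. Define $B(\alpha),Q(\alpha),G_T(\alpha)$ by substituting $K(\alpha)$ for $K$. They satisfy (5).

Since the zero is simple, $K_0$ has rank $d-1$. Let $r,l$ be its right and left null vectors. Jacobi's formula for the derivative of a determinant gives $l^\top Vr\ne0$. Put $y=V^\top l$, scaling $l$ so that $|y|\,|\Lambda y|=1$, and define
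$$X_{vu}=\tfrac12\,y^\top(R_T')_{vu}\,y,\qquad \psi(\alpha)=y^\top G_T(\alpha)y .$$
Then $|X_{vu}|\le S_{vu}(T)$ and $(f\otimes y)^\top G_T(f\otimes y)=f^\top\psi(A)f$. By Lemma B.3, it remains to prove, for $|\alpha|\le\Delta$ and $\delta=\alpha-\alpha_0$, that
$$\frac{cT}{1+T^2\delta^2}-\frac CT\le\psi(\alpha)\le\frac{CT}{1+T^2\delta^2}. \tag{14}$$

For the upper bound, (5) gives $\psi\le CT$. Moreover $K(\alpha)^\top l=\delta y$, so
$$\delta^2\psi(\alpha)=\frac{l^\top(I-Q(\alpha)^{-1})l}{\kappa T}\le\frac{|l|^2}{\kappa T}.$$
These two estimates imply the upper bound in (14).

For the lower bound, note that $Jr\perp r$ and that the range of $K_0^\top$ is $r^\perp$. Choose $m$ with $K_0^\top m=Jr$. Since $DJr=0$, we have $\Lambda^\top Jr=-r$. Therefore
$$B(\alpha_0)^\top m=0,\qquad m^\top K_0\Lambda y=-l^\top Vr\ne0 .$$
It follows that
$$|Q(\alpha)^\top m|^2\le C(1+T^2\delta^2),\qquad (m^\top K(\alpha)\Lambda y)^2\ge c-C\delta^2.$$
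The quadratic form of $\Lambda^{-1}$ is nonnegative, so $\psi\ge\kappa T|K(\alpha)G_T(\alpha)y|^2$. By (5) and Cauchy–Schwarz,
$$\psi(\alpha)\ge\kappa T\,|Q(\alpha)^{-1}K(\alpha)\Lambda y|^2\ge\kappa T\,\frac{(m^\top K(\alpha)\Lambda y)^2}{|Q(\alpha)^\top m|^2}\ge\frac{T(c-C\delta^2)}{1+T^2\delta^2}.$$
This proves (14). ∎

*Proof of Corollary 2.3.* Let $\phi=(A-\zeta)1_{\mathcal B_j}h$. Since $P=T^{-1}(A-\bar\zeta)^{-1}(A-\zeta)^{-1}$ is real and positive semidefinite,
$$(\operatorname{Re}\phi)^\top P\,\operatorname{Re}\phi\le\phi^*P\phi=|1_{\mathcal B_j}h|^2/T.$$
Also $e_v-\phi=[1_{\mathcal B_j},A]\,h$. This commutator is supported on $\partial_j\times\partial_j$ and is dominated entrywise by $A$. Hence $f=e_v-\operatorname{Re}\phi$ is supported on $\partial_j$, and $|f|\le\Delta|1_{\partial_j}h|$. Theorem 2.2 gives
$$|f|\Big(\sum_{u\in\partial_j}S_{vu}(T)^2\Big)^{1/2}\ge e_v^\top Xf\ge cP_{vv}-\frac CT-C\sqrt{P_{vv}/T}\;|1_{\mathcal B_j}h|.$$
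Apply Young's inequality to the last term. ∎

### B.3 Proof of Theorem 2.4

The discriminant of $\det(W+\alpha V)$ is a polynomial in the free entries. It is not identically zero, as is seen by taking $V=I$ and $W$ diagonal with distinct entries. So all zeros are simple almost surely.

Let $F(\vartheta)=\operatorname{sign}\det(W\cos\vartheta+V\sin\vartheta)$. The sign of a determinant is odd in each of its $d$ rows. Its Hermite expansion therefore contains only terms of degree at least $d$. The Gaussian matrices at $\vartheta$ and $\vartheta'$ have entrywise correlation $\cos(\vartheta-\vartheta')$, so
$$|\mathbb E F(\vartheta)F(\vartheta')|\le|\cos(\vartheta-\vartheta')|^d .$$
If $\mathcal I$ contains no zero, then $F$ is constantly $1$ or constantly $-1$ on $\arctan\mathcal I$. The probability of this event is at most
$$\mathbb E\Big(\frac1\ell\int_{\arctan\mathcal I}F\Big)^2\le\frac1\ell\int_{-\pi/2}^{\pi/2}\cos^d\vartheta\,d\vartheta\le\frac1\ell\sqrt{\frac{2\pi}d},$$
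using $\cos\vartheta\le e^{-\vartheta^2/2}$ on this interval. For the damped statement, apply the same argument to $W_p,V_p$. ∎

### B.4 Proof of Theorem 3.1

We need two facts about linear operators. Let $P^{\mathbb X}$ be the operator $P$ on the infinite reference graph.

**Lemma B.4.** *In the setting of Section 3.1, for every real $\alpha_0$, the numbers $P_{vv}$ and $P^{\mathbb X}_{vv}$ agree within a factor $(1+\Delta)^2$.*

*Proof.* Let $A,P$ refer to either graph and $A',P'$ to the other. Put $\chi(u)=(1-\operatorname{dist}(u,v)/T)_+$ and $\phi=\chi P'e_v$. Both $\phi$ and $(A'-\zeta)\phi$ are supported in the common ball, and $A\phi=A'\phi$ under the identification. We have
$$|(A'-\zeta)P'e_v|^2=P'_{vv}/T,\qquad |P'e_v|^2\le TP'_{vv},\qquad \|[A',\chi]\|\le\Delta/T.$$
Thus $|(A-\zeta)\phi|\le(1+\Delta)\sqrt{P'_{vv}/T}$. By Cauchy–Schwarz,
$$P'_{vv}=\phi(v)=e_v^\top(A-\zeta)^{-1}(A-\zeta)\phi\le(1+\Delta)\sqrt{P_{vv}P'_{vv}}.$$
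Interchanging the graphs gives the other inequality. ∎

**Lemma B.5.** *Let $\alpha_0$ lie in the band and not be a threshold. On $\mathbb X$, let $g=(A-\zeta)^{-1}e_v$. Uniformly in $T\ge1$ and $j\ge0$,*
$$c\le P^{\mathbb X}_{vv}\le C,\qquad |1_{\mathcal B_j}g|^2\le C(j+1).$$
*On the line and on trees, also $|1_{\partial_j}g|\le C$.*

*Proof for trees.* Let $\lambda$ be the root of $k\lambda^2-\zeta\lambda+1=0$ with $|\lambda|<k^{-1/2}$. Direct substitution gives
$$g(u)=\frac{\lambda^{\operatorname{dist}(u,v)}}{\lambda-\lambda^{-1}}. \tag{15}$$
As $T\to\infty$, the root converges to a nonreal number, because $|\alpha_0|<2\sqrt k$. Since $\operatorname{Im}(\lambda-\lambda^{-1})=(1+|\lambda|^{-2})\operatorname{Im}\lambda$, the value $g(v)$ has a finite nonreal limit. By continuity in $1/T\in[0,1]$,
$$c\le\operatorname{Im}g(v)=P^{\mathbb X}_{vv}\le|g(v)|\le C.$$
There are at most $2k^j$ nodes at distance $j$, so (15) gives the remaining bounds.

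*Proof for lattices.* The Fourier symbol of $A$ is $\omega(\vartheta)=2\sum_{i=1}^k\cos\vartheta_i$. Its critical values are the thresholds. The level set $\{\omega=\alpha_0\}$ is nonempty and regular, so $\{|\omega-\alpha_0|\le1/T\}$ has measure at least $c/T$. This gives $P^{\mathbb X}_{vv}\ge c$.

Let $g_i$ have Fourier transform $\sin\vartheta_i/(\omega-\zeta)$. Fix all variables other than $\vartheta_i$. Formula (15) for the line, with a real shift of $\zeta$, shows that the Fourier coefficients in $\vartheta_i$ have modulus at most $1/2$. By Plancherel in the other variables, $g_i$ has squared norm at most $1/4$ on every hyperplane normal to the $i$-th axis. Its squared norm on any ball of radius $j$, with any center, is therefore at most $(2j+1)/4$.

The function $N=|\omega-\zeta|^2+\sum_i\sin^2\vartheta_i$ is bounded below uniformly in $T$, and
$$\frac1{\omega-\zeta}=\frac{\omega-\bar\zeta}N+\sum_i\frac{\sin\vartheta_i}N\cdot\frac{\sin\vartheta_i}{\omega-\zeta}.$$
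The factors with denominator $N$ have uniformly bounded derivatives of each order. Their Fourier coefficients are thus uniformly bounded in $\ell^1$. Minkowski's inequality gives $|1_{\mathcal B_j}g|^2\le C(j+1)$. Taking $j=0$ gives $P^{\mathbb X}_{vv}\le C$. ∎

*Proof of Theorem 3.1.* For (a), let $j\le T$. Transfer $g$ to the ball $\mathcal B_{j+1}$ of the finite graph and extend it by zero. The resulting vector $h$ satisfies the hypothesis of Corollary 2.3. By Lemmas B.4 and B.5,
$$|1_{\partial_j}g|\,\Big(\sum_{u\in\partial_j}S_{vu}(T)^2\Big)^{1/2}\ge c-\frac{Cj}T .$$
The right side is at least $c/2$ when $j/T$ is below a small constant. On trees, $|1_{\partial_j}g|\le C$ for every $j$. On lattices,
$$\sum_{j=j_0}^{2j_0-1}|1_{\partial_j}g|^2\le2|1_{\mathcal B_{2j_0}}g|^2\le Cj_0,$$
so $|1_{\partial_j}g|^2\le2C$ for at least half of these radii. This proves (a).

For (b) and (c), use Theorem A.1 and Lemma B.4. A zero $\alpha_i$ in the band has $P^{\alpha_i}_{vv}\le C$ by Lemma B.5. Any other real zero lies outside the closed band, which is the spectrum of $\mathbb X$, and so has $P^{\alpha_i}_{vv}\le C/T$. Averaging over $t$ with Jensen's inequality finishes the proof. ∎

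### B.5 Proof of Theorem 3.2

Take $\alpha_0=1$. Put $f_u=e_u/\sqrt{\deg u}$ and $\rho=\operatorname{Res}(u,v)$. The unit eigenvector of $A$ with eigenvalue $1$ has entries $\sqrt{\deg u/\operatorname{vol}}$. Hence
$$\gamma:=f_v^\top Pf_v\ge T/\operatorname{vol}.$$
The vector $f=f_v-f_u$ is orthogonal to this eigenvector. The spectral formula for resistance is $f^\top(I-A)^+f=\rho$ (Lovász, 1993). Since $T/(1+T^2\nu^2)\le1/(2\nu)$ for $\nu>0$, we get $f^\top Pf\le\rho/2$.

Shorting all nodes other than $v$ shows that $|f_v|^2=1/\deg v\le\rho$, and likewise $1/\deg u\le\rho$. By Theorem 2.2 and Young's inequality,
$$\frac{S_{vu}(T)}{\sqrt{\deg u\,\deg v}}\ge f_v^\top Xf_u=f_v^\top Xf_v-f_v^\top Xf\ge c\gamma-C\rho-C\sqrt{\gamma\rho}\ge\frac{cT}{2\operatorname{vol}}-C''\rho .$$
This is the stated bound. The last assertion follows from $\rho\sqrt{\deg u\,\deg v}\ge1$. ∎

### B.6 Proof of Theorem A.1

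The Jacobian solves a linear equation with coefficient $-\Lambda K^\top\operatorname{diag}(\sigma'(z(t)))K$. Conjugate it by multiplication with $e^{\operatorname{dist}(\cdot,u)}$. Each entry of $A$ changes by a factor at most $e$, so the conjugated coefficient has norm at most $C$. Gronwall's inequality gives the first statement.

For the second, let $\delta(\alpha)$ be the minimum of $1$ and the distances $|\alpha-\alpha_i|$. The zeros are simple, so Cramer's rule gives $\|K(\alpha)^{-1}\|\le C/\delta(\alpha)$ for $|\alpha|\le\Delta$. Let $\Pi$ be the spectral projection of $A$ onto $\{\delta\le1/T\}$.

For a unit vector $y\in\mathbb R^d$, invert $K^\top$ on the complementary spectral subspace to write
$$e_v\otimes y=\Pi e_v\otimes y+K^\top a.$$
Lemma B.2 gives
$$|M(t)^\top(e_v\otimes y)|^2\le C\big(T^2|\Pi e_v|^2+|a|^2\big)\le C\big[\min(T^2,\delta^{-2})(A)\big]_{vv}.$$
Now use
$$\min(T^2,\delta(\alpha)^{-2})\le1+\sum_i\frac{2T^2}{1+T^2(\alpha-\alpha_i)^2},$$
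and sum over an orthonormal basis of vectors $y$. ∎

### B.7 Proof of Theorem A.2

Put $\delta=nT\epsilon$. Here $B$ is skew-symmetric. In pre-activation coordinates, a layer is
$$\Psi(z)=z-\epsilon B\hat\sigma(z),$$
where $\hat\sigma$ evaluates the position activations before the step and the momentum activations after it. The map $\Psi$ is a composition of two shears, so it is a volume-preserving diffeomorphism.

Since $\sigma$ is bounded and Lipschitz, we have, uniformly in $z$,
$$|\hat\sigma(z)-\sigma(z)|+|\Psi(z)-z|\le C\epsilon\sqrt n,\qquad \Psi^{-1}(z)=z+\epsilon B\sigma(z)+O(\epsilon^2\sqrt n).$$
Taylor's theorem and $\sigma^\top B\sigma=0$ then give $|H\circ\Psi-H|\le Cn\epsilon^2$.

On $L^2(\mu)$, let $UF=F\circ\Psi$ and $L=(U-1)/\epsilon$. A change of variables shows that
$$\|U\|\le1+Cn\epsilon^2,\qquad U^*F=e^{\beta(H-H\circ\Psi^{-1})}\,F\circ\Psi^{-1}.$$
Consequently, with errors measured in $L^2(\mu)$,
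$$LZ_a=-\Sigma_{B^\top a}+O(\epsilon\sqrt n\,|B^\top a|),\qquad L^*Z_a=-\Sigma_{Ba}+O(n\epsilon|a|). \tag{16}$$

For small $\delta$ we have $\theta\|U\|<1$, and
$$\bar U:=(1-\theta)\sum_{\ell\ge0}\theta^\ell U^\ell=(1-TL)^{-1}.$$
Also $\langle TLF,F\rangle\le C\delta\|F\|^2$. This gives $\|\bar U\|\le2$, and the argument for (11) gives $\|\bar U-\frac12\|\le\frac12+C\delta$.

Integration by parts at the input is unchanged. For invertible $K$ it yields
$$\xi^\top\bar M\Lambda\xi'=\beta\langle\bar UZ_a,\Sigma_{Ba'}\rangle.$$
By (16), the two identities in (12) hold with errors $O(\delta|a_1|)$ and $O(\delta|a_1'|)$ respectively. So (13) holds with error $O(\delta|a_1||a_1'|)$. The rest of that proof gives (3) with constant $\eta+C\delta$.

Singular $K$ follows by the same limit as before, because the discrete form of (9) and boundedness of $\sigma$ give $\|M^{(\ell)}\|\le1+C\sqrt n\,\ell\epsilon$.

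Finally, choose $c$ so that $\eta+C\delta\le1/2$. Then $\bar M\Lambda$ satisfies both conclusions of Lemma B.3. The proof of Theorem 2.2 applies with $X_{vu}=y^\top\bar M_{vu}\Lambda y$. The other lower bounds use the network only through Theorem 2.2, so they follow as well. ∎
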